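# Variational Bayesian Low-rank Subspace Clustering at Arbitrary Depth: Global Solver and Sharp Threshold for Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) low-rank subspace clustering (LRSC) is meant to find the rank of the data without any tuning. We determine when it does, both for the usual model with two latent factors and for its extension to $N$ factors, which is a Bayesian deep linear autoencoder with learned priors. We first reduce the VB problem exactly to an explicit function of three scalars per component. For $N\ge3$ this function is neither convex nor separable. We prove that its global minimizers contain no weak components, and obtain from this gap a global solver whose cost is cubic in the matrix size and polylogarithmic in the depth and the accuracy. We then analyze the global solution for $M$ noisy samples in $L$ dimensions, and find a phase transition at $L/M=\alpha_c\approx0.325$. Below it, the true rank is recovered at every depth. Above it, every model of fixed depth, including the usual one, keeps order $M$ spurious components even when the signal is very strong. The depth needed to remove this failure is of order $M/\log M$.

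## 1 Introduction

Low-rank subspace clustering (LRSC) [7, 9] writes each sample as a linear combination of the samples, with a low-rank coefficient matrix from which the clusters are read off. Its variational Bayesian (VB) version [1, 2] factorizes this matrix and learns the prior variances of the factors together with the noise variance. No regularization parameter is left to choose.

The VB objective is non-convex, and its global minimum is known for few models. For principal component analysis (PCA) there is an analytic solution [10]. For LRSC, Nakajima, Takeda, Babacan, Sugiyama and Takeuchi [11] showed that the problem separates into one polynomial system per component, and solved these systems by homotopy continuation. Their experiments rely on the expectation that the global solution has the true rank.

This leaves two questions. The first is whether that expectation is correct. VB-PCA recovers a strong signal of small rank at every aspect ratio [12], but LRSC uses the data twice, as the target and as the dictionary, so that result does not apply. The second is whether a tuning-free model can be solved globally when it does not separate. We answer both for a coefficient matrix that is a product of any number $N$ of factors.

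- **Exact reduction (Theorem 1).** Minimizing over all posteriors with independent factors and over all prior variances is equivalent to minimizing an explicit function of three scalars per component.
- **Global solver (Theorem 2).** For $N\ge3$ all pairs of components interact. Nevertheless, the global minimizer is the fixed point of a map that contracts by $4/5$, whatever the depth, the size and the data.
- **Sharp threshold (Theorem 3).** At fixed depth, including the model of [11], rank recovery succeeds when $L/M<\alpha_c$ and fails when $L/M>\alpha_c$. Above the threshold, recovery returns when $N\log N$ reaches the order of $M$. Such depths cost the solver only logarithmic factors.

The closest earlier work is [10, 11, 12], all for two factors. We take the idea of eliminating irrelevant degrees of freedom from [10, 11], and the comparison of a VB threshold with the edge of the noise spectrum from [12]. Tempered VB with one hidden layer is studied in [16]. For deeper linear networks, exact solutions are known for regularized point estimation [4, 17], and [6] studies what factorized posteriors can express. These works do not minimize the free energy of a deep model.

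## 2 Background

### 2.1 Low-rank Subspace Clustering with $N$ Factors

Let $Y\in\mathbb R^{L\times M}$ hold $M$ samples as columns, and let $D\in\mathbb R^{L\times H_0}$ be a dictionary. For $N\ge2$, the model is

$$Y=DX+\mathcal E,\qquad X=W_1W_2\cdots W_N,\qquad W_l\in\mathbb R^{H_{l-1}\times H_l},\quad H_N=M,$$

where $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. Under the prior $p_l$, the entries of $W_l$ are independent centered Gaussians, and entry $(i,j)$ has variance $a_{l,i}b_{l,j}$. We fix $a_{1,i}=b_{N,j}=1$. All other scales belong to hidden units and are learned, as in automatic relevance determination [13].

LRSC is the case $D=Y$, with the dictionary treated as a constant. For $N=2$ this is the model of [11].

### 2.2 Variational Bayesian Learning

We minimize the free energy $F$ over the scales and over all posteriors $r=\prod_l r_l(W_l)$. No independence is imposed within a factor. Write $\langle\cdot\rangle$ for expectation under $r$, and use a hat for means. With $G=D^\top D/\sigma^2$ and $Z=D^\top Y/\sigma^2$,

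$$2F=2F_0+\sum_{l=1}^N2\,\mathrm{KL}(r_l\|p_l)+\langle\operatorname{tr}X^\top GX\rangle-2\operatorname{tr}Z^\top\widehat X, \tag{1}$$

where $2F_0=LM\log(2\pi\sigma^2)+\|Y\|_{\rm Fro}^2/\sigma^2$. As in [11], a solution may prune a hidden unit by letting its scales tend to zero.

We call $(D,Y)$ *aligned* if, in suitable orthonormal bases of $\mathbb R^{H_0}$ and $\mathbb R^M$,

- $G=\operatorname{diag}(g_1,\dots,g_{H_0})$;
- $Z$ is diagonal, with nonzero entries $z_1,\dots,z_J>0$;
- both $z_h$ and $z_h/g_h$ are nonincreasing in $h\le J$.

LRSC is aligned for every $Y$, with $g_h=z_h=\gamma_h^2/\sigma^2$, where the $\gamma_h$ are the singular values of $Y$. Matrix factorization ($D=I$) and regression on whitened inputs are also aligned. The priors are invariant under these changes of basis, so we work in them throughout.

We use two standard facts. The Gibbs inequality states that

$$\mathrm{KL}(r\|p)+\langle\phi\rangle_r\ge-\log\langle e^{-\phi}\rangle_p .$$

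Horn's inequalities [8, Section 3.3] state that the decreasingly ordered singular values of a product satisfy, for every $k$,

$$\prod_{h\le k}\mathrm{sv}_h(A_1\cdots A_m)\le\prod_{h\le k}\prod_l\mathrm{sv}_h(A_l),\qquad
\sum_{h\le k}\mathrm{sv}_h^2(A_1\cdots A_m)\le\sum_{h\le k}\prod_l\mathrm{sv}_h^2(A_l). \tag{2}$$

## 3 Global Variational Bayesian Solver at Arbitrary Depth

In this section $(D,Y)$ is aligned and $\sigma^2$ is given. Put $K=N-2$ and $H=\min(J,H_1,\dots,H_{N-1})$.

### 3.1 Reduction to Three Scalars per Component

For $t,s,w\in[0,\infty)^H$, define

$$\Phi(t,s,w)=\sum_{h=1}^H\Big[\sum_j\log(1+t_hg_j)+M\log(1+s_h)-\theta_h\Big]+K\sum_{h,k=1}^H\log\big(1+\sqrt{w_hw_k}\big), \tag{3}$$

$$\theta_h=\frac{t_hz_h^2}{1+t_hg_h}\cdot\frac{s_h}{1+s_h}\cdot\Big(\frac{w_h}{1+w_h}\Big)^K. \tag{4}$$

When $K=0$ the variable $w$ is omitted. Component $h$ is *active* if $\theta_h>0$. We also write

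$$f_{hk}=\frac{\sqrt{w_hw_k}}{1+\sqrt{w_hw_k}},\qquad d_h=\sum_kf_{hk}. \tag{5}$$

**Theorem 1** *The infimum of $2F$ equals $2F_0+\min\Phi$. Every minimizer of $\Phi$ gives a global VB solution whose mean $\widehat X$ is diagonal with entries $\theta_h/z_h$. Some minimizer has an active set of the form $\{1,\dots,n\}$.*

The proof rests on the following bound for the cost of one factor.

**Lemma 1** *Let $U$ be an $m\times m'$ random matrix with law $r$ and $\langle UU^\top\rangle=I$. Let $p$ be a centered matrix-variate Gaussian with positive definite row and column covariances, and suppose $\mathrm{KL}(r\|p)<\infty$. Write the nonzero squared singular values of $\widehat U$ as $w_h/(1+w_h)$, with $w_1\ge\dots\ge w_q$. Then*

$$2\,\mathrm{KL}(r\|p)\ge\sum_{h,k\le q}\log(1+\sqrt{w_hw_k}). \tag{6}$$

*If the column covariance of $p$ is the identity, then*

$$2\,\mathrm{KL}(r\|p)\ge m'\sum_{h\le q}\log(1+w_h). \tag{7}$$

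(Proof) Since $r$ has a density, $I-\widehat U\widehat U^\top$ is positive definite. Put $V=(I-\widehat U\widehat U^\top)^{-1/2}U$. After rotations, $\widehat V$ is diagonal with entries $\sqrt{w_h}$, and $V_0=V-\widehat V$ satisfies $\langle V_0V_0^\top\rangle=I$. These maps preserve the divergence. Let $A$ and $B$ be the row and column covariances of the transformed prior, still denoted by $p$, and let $r_0$ be the law of $V_0$. Then

$$2\,\mathrm{KL}(r\|p)=\|A^{-1/2}\widehat VB^{-1/2}\|_{\rm Fro}^2+2\,\mathrm{KL}(r_0\|p).$$

Let $\Delta=\operatorname{diag}(d_1,\dots,d_q,0,\dots,0)$, with $d_h$ as in (5). Let $\xi_h,\nu_h,\zeta_h$ be the squared singular values of the three factors in

$$\Delta^{1/2}\widehat V=(\Delta^{1/2}A^{1/2})(A^{-1/2}\widehat VB^{-1/2})(B^{1/2}).$$

The Gibbs inequality with $\phi=\frac12\operatorname{tr}V_0^\top\Delta V_0$ gives

$$2\,\mathrm{KL}(r\|p)\ge\sum_{h\le q}(\nu_h-d_h)+\sum_{h,k\le q}\log(1+\xi_h\zeta_k).$$

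We have $\nu_h-d_h\ge d_h\log(\nu_h/d_h)$. By convexity of $u\mapsto\log(1+e^u)$,

$$\log(1+\xi_h\zeta_k)\ge\log(1+\sqrt{w_hw_k})+f_{hk}\log\frac{\xi_h\zeta_k}{\sqrt{w_hw_k}}.$$

Summing these inequalities yields

$$2\,\mathrm{KL}(r\|p)\ge\sum_{h,k}\log(1+\sqrt{w_hw_k})+\sum_hd_h\log\frac{\xi_h\nu_h\zeta_h}{d_hw_h}.$$

The $d_h$ are nonincreasing, and the $d_hw_h$ are the ordered squared singular values of $\Delta^{1/2}\widehat V$. By (2), all partial sums of the last logarithms are nonnegative. Summation by parts proves (6).

For (7), let $A$ be the original row covariance of $p$, and let $\Sigma$ be the covariance of $\operatorname{vec}U$. Gaussians maximize entropy, so

$$2\,\mathrm{KL}(r\|p)\ge\operatorname{tr}A^{-1}+m'\log\det A-\log\det\Sigma-mm'.$$

The first two terms sum to at least $mm'(1-\log m')$. Fischer's inequality over the columns and concavity of $\log\det$ give $\log\det\Sigma\le m'\log\det\big((I-\widehat U\widehat U^\top)/m'\big)$. This proves (7). $\square$

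(Proof of Theorem 1) *Lower bound.* Take any scales and any posterior with finite $F$. Define $Q_N=I$ and $Q_{l-1}=\langle W_lQ_lW_l^\top\rangle$, which are positive definite. Put

$$U_1=W_1Q_1^{1/2},\qquad U_l=Q_{l-1}^{-1/2}W_lQ_l^{1/2}\quad(l\ge2).$$

Then $X=U_1\cdots U_N$, and $\langle U_lU_l^\top\rangle=I$ for $l\ge2$. Hence $\langle\operatorname{tr}X^\top GX\rangle=\langle\operatorname{tr}U_1^\top GU_1\rangle$.

The transformed priors are matrix-variate Gaussians. Write the squared singular values of $\widehat U_l$ as $w_{l,h}/(1+w_{l,h})$, padded with zeros, and put $s_h=w_{N,h}$. Bound (6) applies for $2\le l<N$, and (7) applies for $l=N$.

The prior of $U_1$ has identity row covariance. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of its column covariance, and express the rows of $T=\widehat U_2\cdots\widehat U_N$ in the corresponding eigenbasis. By the Gibbs inequality and a Gaussian integral,

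$$2\,\mathrm{KL}(r_1\|p_1)+\langle\operatorname{tr}U_1^\top GU_1\rangle-2\operatorname{tr}Z^\top\widehat U_1T\ge\sum_{h,j}\log(1+t_hg_j)-\sum_{h}\sum_{j\le J}\kappa_{hj}T_{hj}^2,$$

where

$$\kappa_{hj}=\frac{t_hz_j^2}{1+t_hg_j}=\int_0^{t_h}\Big(\frac1{z_j}+u\frac{g_j}{z_j}\Big)^{-2}du.$$

By alignment the integrand is nonincreasing in $j$. Extending $\kappa$ by zero, we therefore have

$$c_{ab}:=\kappa_{ab}-\kappa_{a+1,b}-\kappa_{a,b+1}+\kappa_{a+1,b+1}\ge0.$$

An $a\times b$ submatrix of $T$ has squared Frobenius norm at most $\sum_{h\le\min(a,b)}\mathrm{sv}_h^2(T)$. Together with (2), this gives

$$\sum_{h,j}\kappa_{hj}T_{hj}^2=\sum_{a,b}c_{ab}\sum_{h\le a,\,j\le b}T_{hj}^2\le\sum_{h\le H}\kappa_{hh}\prod_{l=2}^N\frac{w_{l,h}}{1+w_{l,h}}.$$

Drop the nonnegative costs that involve an index above $H$, and replace $w_{2,h},\dots,w_{N-1,h}$ by their geometric mean $w_h$. By convexity of $\log(1+e^u)$, this does not increase the sum of the bounds (6), and does not decrease the last product. Hence $2F\ge2F_0+\Phi(t,s,w)$.

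*Attainment.* The function $\Phi$ is continuous and tends to infinity with its arguments, so it has a minimizer. At a minimizer all variables of an inactive component vanish. Moving an active triple to an inactive position of smaller index preserves the costs and does not decrease (4). So the active set can be taken to be $\{1,\dots,n\}$.

Now take any point at which each triple is either positive or zero. In each hidden layer keep one unit per active component, and prune the others, with posterior equal to prior on their weights. Give the remaining weights independent Gaussian posteriors with zero off-diagonal means, as follows.

| Entry | Prior variance | Posterior variance | Mean at $(h,h)$ |
|---|---|---|---|
| $(j,h)$ of $W_1$ | $t_h$ | $\dfrac{t_h}{1+t_hg_j}$ | $\dfrac{t_hz_h}{1+t_hg_h}\prod_{l\ge2}(\widehat W_l)_{hh}$ |
| $(h,k)$ of $W_l$, $1<l<N$ | $\dfrac{\sqrt{w_hw_k}}{(1+w_h)d_h}$ | $\dfrac{f_{hk}}{(1+w_h)d_h}$ | $\sqrt{\dfrac{w_h}{1+w_h}}$ |
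| $(h,j)$ of $W_N$ | $\dfrac1M$ | $\dfrac1{M(1+s_h)}$ | $\sqrt{\dfrac{s_h}{1+s_h}}$ |

The prior variances have the required product form, and $\langle W_lW_l^\top\rangle=I$ for $l\ge2$. The Gaussian divergence formula gives equality in (6), in (7) and in the bound for the first factor. Thus $2F=2F_0+\Phi$ and $\widehat X_{hh}=\theta_h/z_h$. $\square$

For $N=2$, (3) recovers the separation found in [11]. For $N\ge3$, its last term makes the price of each component depend on all the others.

### 3.2 Absence of Weak Components

For $t>0$, define

$$\Theta_h(t)=(1+tg_h)\sum_j\frac{tg_j}{1+tg_j},\qquad
\Lambda_h(t)=\Theta_h(t)-\sum_j\log(1+tg_j)-M\log\Big(1+\frac{\Theta_h(t)}M\Big).$$

**Lemma 2** *At a minimizer of $\Phi$ with $n$ active components, each active $h$ satisfies*

$$\theta_h=\Theta_h(t_h),\qquad s_h=\theta_h/M,\qquad\Lambda_h(t_h)\ge0. \tag{8}$$

*If $K\ge1$, it also satisfies*

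$$\theta_h=(1+w_h)d_h,\qquad w_h\ge\tfrac72,\qquad\Lambda_h(t_h)\ge K\max\{2d_h,\log(1+w_h)\}. \tag{9}$$

*In particular, $7n/9\le d_h\le n$ and $w_h\le\theta_h$.*

(Proof) The three equalities are the stationary conditions in $\log t_h$, $\log s_h$ and $\log w_h$. Deleting component $h$ cannot decrease $\Phi$, so

$$\Lambda_h(t_h)\ge K\chi_h,\qquad\chi_h=\log(1+w_h)+2\sum_{k\ne h}\log(1+\sqrt{w_hw_k}). \tag{10}$$

It remains to show that $w_h\ge7/2$ and $\chi_h\ge2d_h$ when $K\ge1$. We use that $(1+w)\log(1+w)/w$ is increasing.

Suppose $n=1$. Then $\theta_h=w_h$, and

$$1+\theta_h=(1+t_hg_h)\Big(1+\sum_{j\ne h}\frac{t_hg_j}{1+t_hg_j}\Big)\le\prod_j(1+t_hg_j).$$

Also $M\log(1+\theta_h/M)\ge\log(1+\theta_h)$. So (10) gives $w_h\ge3\log(1+w_h)$, which forces $w_h>5$. Then $\chi_h/d_h\ge\frac65\log6>2$.

Suppose $n\ge2$. Let $h$ be the active component with the smallest $w_h$, and write $w=w_h$ and $d=d_h$. The term $k=h$ is the smallest among the active $k$, so

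$$\chi_h\ge\frac32\sum_k\log(1+\sqrt{ww_k})\ge\frac32\,d\,\frac{(1+w)\log(1+w)}w.$$

Since $M\ge n\ge d$, we have $M\log(1+\theta_h/M)\ge d\log(1+\theta_h/d)=d\log(2+w)$. Dividing (10) by $\theta_h=(1+w)d$ gives

$$1\ge\frac32\,\frac{\log(1+w)}w+\frac{\log(2+w)}{1+w}.$$

The right side is decreasing and exceeds $1.02$ at $w=7/2$. Hence $w>7/2$. Every active $k$ then has $\chi_k\ge(2n-1)\log\frac92\ge2n\ge2d_k$. $\square$

### 3.3 Global Solver

Let $K\ge1$, and define

$$\rho_h(t)=\frac{(\Theta_h(t)+M)(1+tg_h)}{tz_h^2},\qquad\epsilon_h(t)=1-\rho_h(t)^{1/K}.$$

By (4) and (8), a minimizer has $\epsilon_h(t_h)=1/(1+w_h)$ for each active $h$. By (9), $t_h$ satisfies $\Theta_h\epsilon_h=d_h$ and lies in

$$\mathcal T_h=\big\{t>0:\ \Lambda_h>0,\ \ \epsilon_h\le\tfrac29,\ \ 2K\Theta_h\epsilon_h\le\Lambda_h\big\}.$$

**Lemma 3** *The set $\mathcal T_h$ is closed under increasing $t$, and $\epsilon_h$ is strictly decreasing on it. On the part of $\mathcal T_h$ where $\epsilon_h>0$, with $w=1/\epsilon_h-1$,*

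$$\frac{\mathrm d\Lambda_h}{\mathrm d\log w}=K\Theta_h\epsilon_h,\qquad\frac{\mathrm d\log(\Theta_h\epsilon_h)}{\mathrm d\log w}\le-\frac5{18}. \tag{11}$$

(Proof) We omit the subscript $h$ on functions. Put $x=tg_h/(1+tg_h)$ and $\ell(x)=\sum_j\log(1+tg_j)$. Then $\Theta=x\ell'(x)$, and

$$\frac{\ell(x)}x=\sum_j\int_{-1}^{g_j/g_h-1}\frac{du}{1+ux}.$$

Each integrand is log-convex in $x$, so $\ell(x)/x$ is log-convex. Therefore $\Theta/\ell=1+x\,(\log(\ell/x))'$ is increasing from any point at which it exceeds $1$. It exceeds $1$ wherever $\Lambda>0$. As $\Theta$ is increasing, the ratio

$$\frac\Lambda\Theta=1-\frac\ell\Theta-\frac M\Theta\log\Big(1+\frac\Theta M\Big)$$

is increasing from any point at which it is positive.

Since $\rho$ is proportional to $(\Theta+M)/x$, differentiation gives $\mathrm d\Lambda=\Theta\,\mathrm d\log\rho$. Where $\Lambda>0$, it follows that $\rho$ is strictly increasing and $\mathrm d\log\Theta/\mathrm d\log\rho\le\Theta/\Lambda$. This proves the claims about $\mathcal T_h$.

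Finally, $\mathrm d\log\rho/\mathrm d\log w=K\epsilon$, which gives the first part of (11). Also $\mathrm d\log\epsilon/\mathrm d\log w=-(1-\epsilon)$. So the second derivative in (11) is at most $K\epsilon\Theta/\Lambda-(1-\epsilon)\le\frac12-\frac79$. $\square$

For any $d_h>0$, Lemma 3 shows that the condition

$$t\in\mathcal T_h\quad\text{and}\quad\Theta_h(t)\epsilon_h(t)\le d_h \tag{12}$$

is monotone in $t$. The point at which it begins to hold can be found by bisection.

---

**Algorithm 1** Global VB solver for depth $N\ge3$ and accuracy $\delta$.

1. Compute $g$ and $z$; for LRSC this is one singular value decomposition. Start with the zero point as a candidate.
2. For each $n=1,\dots,H$, set $d_1=\dots=d_n=n$ and repeat the following $O(\log(NH/\delta))$ times.
   - For each $h\le n$, bisect on $\log t$ for the smallest $t_h\in[1/\operatorname{tr}G,\ z_h^2/g_h^2]$ satisfying (12), keeping the upper endpoint. Abandon this $n$ if there is none, or if $\epsilon_h(t_h)\le0$.
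   - Set $s_h=\Theta_h(t_h)/M$ and $w_h=1/\epsilon_h(t_h)-1$, and update $d$ by (5).
3. Add the last point for each surviving $n$ to the candidates. Output the posterior built in the proof of Theorem 1 from the candidate with the smallest $\Phi$.

---

**Theorem 2** *Let $N\ge3$, $0<\delta<1$ and $R=(z_1/g_1)^2\operatorname{tr}G$. Algorithm 1 returns a solution with $F\le\inf F+\delta$. After step 1 it uses*

$$O\Big(H^2H_0\log^2\frac{NH(2+R)}\delta\Big)$$

*real arithmetic operations and evaluations of $\exp$ and $\log$. For LRSC, $R=\|Y\|_{\rm Fro}^2/\sigma^2$.*

(Proof) Every candidate is feasible. So it suffices to study the run for which $\{1,\dots,n\}$, with $n\ge1$, is the active set of a minimizer $(t^*,s^*,w^*)$.

First suppose the bisections are exact. For $d_h\in[7n/9,n]$, the smallest solution of (12) either solves $\Theta_h\epsilon_h=d_h$ or is the left endpoint of $\mathcal T_h$. Since $t_h^*\in\mathcal T_h$, in both cases

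$$7n/9\le\Theta_h\epsilon_h\le n.$$

Thus $\Theta_h\ge7/2$, which implies $t\ge1/\operatorname{tr}G$. Also $\rho_h<1$, which implies $tg_h\le\Theta_h<z_h^2/g_h\le R$. So this solution lies in the search interval, and it has $\epsilon_h\ge7/(9R)$.

By (11), the map $\log d_h\mapsto\log w_h$ is $\frac{18}5$-Lipschitz, and it sends $d_h^*$ to $w_h^*$. Its values satisfy $w_h\ge7/2$. On this region, (5) gives $d_h\in[7n/9,n]$ and

$$\sum_k\Big|\frac{\partial\log d_h}{\partial\log w_k}\Big|=\frac{\sum_kf_{hk}(1-f_{hk})}{d_h}\le\frac29.$$

One iteration therefore contracts $\|\log w-\log w^*\|_\infty$ by the factor $\frac{18}5\cdot\frac29=\frac45$. The first iterate has error at most $\frac{18}5\log\frac97<1$.

Now allow inexact bisection. While $\epsilon_h\ge0$ we have $|\mathrm d\epsilon_h/\mathrm d\log t|\le2$. So for $\eta<1$, an upward error of $\eta/(10R)$ in $\log t$ keeps $\epsilon_h$ positive and changes $\log w_h$ by at most $\eta$. After $O(\log(1/\eta))$ iterations the total error is at most $6\eta$.

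At points of the form produced by the algorithm, $\theta_h=\Theta_h(t_h)$, and so

$$\Phi=K\sum_{h,k}\log(1+\sqrt{w_hw_k})-\sum_h\Lambda_h(t_h).$$

By (11), the derivative of this expression in $\log w_h$ is $K(d_h-\Theta_h\epsilon_h)$. Its absolute value is at most $Kn$ between the iterate and $w^*$. The error in $\Phi$ is therefore at most $6Kn^2\eta$, and we take $\eta=\delta/(6KH^2)$.

There are $O(H^2\log(1/\eta))$ bisections. Each has $O(\log((2+R)/\eta))$ steps of cost $O(H_0)$. All middle factors share one posterior, which is output once. $\square$

The noise variance can be learned with a guarantee as well. Multiplying $\sigma^2$ by $e^u$, with $u>0$, raises $2F$ by at most $LMu$. A grid of spacing $\delta/(LM)$ in $\log\sigma^2$ therefore gives a $2\delta$-optimal solution over any prescribed compact interval.

## 4 Sharp Threshold for Rank Recovery

We now take $D=Y$ and ask whether the global solution has the true rank.

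### 4.1 Setting and Result

Let $Y=Y^*+\sigma_*E$, where $E$ has independent standard Gaussian entries, $M\to\infty$, and $L/M\to\alpha\in(0,\infty)$. The deterministic signal $Y^*$ has fixed rank $H^*$, and its nonzero singular values satisfy

$$M\log M\ll\gamma_h^{*2}/\sigma_*^2\le M^{O(1)}.$$

For example, a constant signal-to-noise ratio per entry gives the order $LM$. The target $X^*$ is the orthogonal projector onto the row space of $Y^*$. For independent subspaces it has no entries between different clusters [5].

We use widths $H_l\ge\min(L,M)$ and a depth $2\le N=O(M)$. The variance $\sigma^2$ is optimized over an arbitrary compact interval in $(0,\infty)$ that contains $\sigma_*^2$ and may depend on $Y$. This covers a known variance, and also unrestricted optimization whenever the minimum exists. Let $\widehat X$ be any resulting solution given by Theorem 1. Its eigenvalues $\theta_h/g_h$ lie in $[0,1)$.

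Put $\lambda_\pm=(1\pm\sqrt\alpha)^2$, and define

$$\psi_0(v)=v-1-\log v,\qquad\psi(v)=\psi_0(\max(v,1)),\qquad v(\tau,\lambda)=\frac{\tau\lambda^2}{1+\tau\lambda}.$$

Let $S_\alpha(\tau)$ be the limit of $M^{-1}\log\det(I+\tau EE^\top/M)$. The known formula for this limit [14] can be parametrized by $\mu=\tau S_\alpha'(\tau)\in(0,\min(1,\alpha))$:

$$\tau=\frac\mu{(1-\mu)(\alpha-\mu)},\qquad S_\alpha=-\log(1-\mu)-\alpha\log(1-\mu/\alpha)-\mu. \tag{13}$$

The threshold is

$$\alpha_c=\inf\{\alpha>0:\ \Psi(\alpha,\tau)\ge0\text{ for some }\tau>0\},\qquad\Psi(\alpha,\tau)=\psi(v(\tau,\lambda_+))-S_\alpha(\tau).$$

We prove below that $0<\alpha_c<1/3$. Numerical evaluation gives $\alpha_c\approx0.325$; no proof uses this value.

We say that *recovery holds* if $\operatorname{rank}\widehat X=H^*$ with probability tending to one, and $\|\widehat X-X^*\|_{\rm Fro}\to0$ in probability.

**Theorem 3** *In the setting above, the following statements hold.*

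*(a) If $\alpha<\alpha_c$, recovery holds at every depth.*

*(b) If $\alpha>\alpha_c$, there is $c>0$ such that, whenever $N\log N\le cM$, with probability tending to one,*

$$\operatorname{rank}\widehat X\ \ge\ \operatorname{tr}\widehat X\ \ge\ H^*+\frac{cM}{N\log N}.$$

*(c) For every $\alpha$, recovery holds if $N\ge3$ and $(N-2)\log(2N-4)\ge3(L+M)$.*

Since $\operatorname{tr}X^*=H^*$, part (b) shows that at fixed depth the error in trace norm is of order $M$. This applies to the exact solution studied in [11]. The two artificial datasets there have $L/M\approx0.13$ and $0.22$, both below the threshold.

The cause is visible in (3). In PCA all $g_j$ are equal. In LRSC the leading noise component has $g_j<g_h$ for almost all $j$, so the first factor pays less to fit it. The data-dependent dictionary favors the directions in which the noise happens to be large.

### 4.2 Uniqueness of the Threshold

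**Lemma 4** *We have $0<\alpha_c<1/3$. For every $\alpha>\alpha_c$ there is $\tau>0$ with $\Psi(\alpha,\tau)>0$.*

(Proof) Write $a=\sqrt\alpha$, $v=v(\tau,\lambda_+)$ and $x=v/\lambda_+$. By (13),

$$v=\frac{\mu(1+a)^4}{(a+\mu)^2},\qquad1-x=\frac{(1-\mu)(a^2-\mu)}{(a+\mu)^2},\qquad\alpha\frac{\partial S_\alpha(\tau)}{\partial\alpha}=-\alpha\log\Big(1-\frac\mu\alpha\Big)\le S_\alpha. \tag{14}$$

Let $m(\alpha)$ be the maximum of $\Psi$ over those $\tau$ with $v\ge1$. It exists and is continuous in $\alpha$, because $\Psi\to-\infty$ as $\tau\to\infty$, locally uniformly in $\alpha$. Where $v\le1$ we have $\Psi<0$.

Suppose $\alpha\ge1/3$, and take $\mu=1/5$. From $(1+a)^2\ge4(a+\mu)(1-\mu)$ we get $v\ge2.048$, so $\psi(v)>0.331$. On the other hand,

$$S_\alpha\le\log\tfrac54+\tfrac13\log\tfrac52-\tfrac15<0.329.$$

Thus $m>0$ on $[1/3,\infty)$, and $\alpha_c<1/3$.

If $\Psi\ge0$, then $-\alpha\log(1-\mu/\alpha)\le\psi(\lambda_+)\le2\alpha$. Hence $1<v\le(1-e^{-2})(1+a)^4$, which shows that $\alpha_c>0$.

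Now let $\alpha<1$ with $m(\alpha)\ge0$, and let $\tau$ attain the maximum. Stationarity in $\tau$ gives $(v-1)(1-x)=\mu$. We claim that

$$1-x>\frac a{(2+a)^2}. \tag{15}$$

If $\mu\le a^2/2$, then (14) gives $1-x\ge1/9$, which suffices. Otherwise $v-1<a(2+a)$ gives $1-x>a/(2(2+a))$, which also suffices.

Using $v<(1+a)^2$, the bound $\log(1+a)\ge2a/(2+a)$, and (15), we obtain

$$\frac{\psi(v)}{v-1}\le1-\frac4{(2+a)^2}=\frac a{1+a}\Big(1+\frac a{(2+a)^2}\Big)<\frac a{1+a}(2-x).$$

By (14) and $S_\alpha\le\psi(v)$,

$$\alpha\frac{\partial\Psi}{\partial\alpha}\ge(v-1)\frac a{1+a}(2-x)-S_\alpha>0.$$

So $m$ takes larger values immediately to the right of every point of $(0,1)$ at which it is nonnegative. For $\alpha_c<\alpha<1$, its maximum over $[\alpha_c,\alpha]$ is therefore attained only at $\alpha$. Hence $m(\alpha)>m(\alpha_c)\ge0$. $\square$

### 4.3 Proof of Theorem 3

Let $\lambda_1>\lambda_2>\cdots$ be the nonzero eigenvalues of $YY^\top/(M\sigma_*^2)$. They are almost surely distinct, so the exchange argument in Theorem 1 shows that every minimizer has an active set $\{1,\dots,n\}$. Put $S(\tau)=M^{-1}\sum_h\log(1+\tau\lambda_h)$.

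We use the following facts about $EE^\top/M$ [3]. Its spectral distribution converges to the Marchenko–Pastur law, which has mean one, and its largest eigenvalue tends to $\lambda_+$. For $\alpha<1$, its smallest eigenvalue tends to $\lambda_-$, and the limiting density is proportional to $\lambda^{-1}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}$. Weyl's inequalities then give

$$\frac{\lambda_{H^*}}{\log M}\to\infty,\qquad\log\lambda_1=O(\log M),\qquad\lambda_{H^*+1}\to\lambda_+,\qquad\sum_{h>H^*}\lambda_h=(1+o(1))L.$$

The signal does not change the limiting spectral distribution, and $S\to S_\alpha$ locally uniformly. If $\alpha<1$, then $\lambda_L\ge\lambda_--o(1)$, because $YY^\top\succeq\sigma_*^2E(I-X^*)E^\top$. All limits are in probability, and all estimates below are uniform in $\sigma^2$.

Let $\beta=\sigma_*^2/\sigma^2$ be the selected value, and put $\tau_h=\beta Mt_h$. Then $g_h=\beta M\lambda_h$, and up to a constant

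$$2F=-LM\log\beta+\sum_h\big[g_h-\theta_h+MS(\tau_h)+M\log(1+s_h)\big]+K\sum_{h,k}\log(1+\sqrt{w_hw_k}), \tag{16}$$

$$\theta_h=\beta M\,v(\tau_h,\lambda_h)\frac{s_h}{1+s_h}\Big(\frac{w_h}{1+w_h}\Big)^K.$$

We may always move $\beta$ towards $1$. Differentiating at fixed $(\tau,s,w)$ gives

$$\sum_h(g_h-\theta_h)\ge LM\ \text{ if }\beta<1,\qquad\sum_h(g_h-\theta_h)\le LM\ \text{ if }\beta>1. \tag{17}$$

**The signal is always retained.** If $K\ge1$ and $n>H^*$, Lemma 2 gives $Kn\le2Kd_n\le g_n=O(\beta M)$. Since also $K,n=O(M)$, in all cases

$$Kn=O\big(M\min(1+\beta,M)\big).$$

For $h\le H^*$, compare the minimizer with the point at which $(t_h,s_h,w_h)$ is replaced by $(1,g_h,g_h)$. The new value of $\theta_h$ is $g_h(g_h/(1+g_h))^N\ge g_h-N$. Since all $w_k\le g_1$, optimality implies

$$g_h-\theta_h\le N+\big(J+M+K(2n+1)\big)\log(1+g_1)=O\big((1+\beta)M\log M\big). \tag{18}$$

If $\beta<1$, then (17) and (18) give $LM\le O(M\log M)+(1+o(1))\beta LM$. Using (18) once more, we conclude that

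$$\beta\ge1-o(1),\qquad\theta_h/g_h\to1\quad(h\le H^*). \tag{19}$$

The noise has operator norm $o(\gamma^*_{H^*})$. By Wedin's theorem [15], the projector onto the leading $H^*$ right singular vectors of $Y$ therefore converges to $X^*$. To prove recovery, it remains only to show that no $h>H^*$ is active.

**Part (a).** Here $\Psi(\alpha,\tau)<0$ for all $\tau>0$. It follows that there is a constant $\bar\lambda>\lambda_+$ such that, with probability tending to one,

$$\psi(v(\tau,\bar\lambda))<S(\tau)\qquad\text{for all }\tau>0. \tag{20}$$

Indeed, the left side vanishes for small $\tau$ and is bounded, while $S$ is increasing and $S_\alpha$ is unbounded. On the remaining compact range, (20) follows from uniform convergence.

Write $\Lambda_h=\theta_h-M\log(1+s_h)-MS(\tau_h)$. This is zero for inactive $h$, and nonnegative for active $h$ by (8). Maximizing over $s_h$ shows that

$$\Lambda_h\le M\big[\psi(\beta v(\tau_h,\lambda_h))-S(\tau_h)\big]. \tag{21}$$

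Let $h>H^*$ be active. Put $b=\beta\lambda_h/\bar\lambda$ and $\bar v=v(\tau_h,\bar\lambda)<\bar\lambda$. Since $\lambda_h\le\bar\lambda$, we have $\beta v(\tau_h,\lambda_h)\le b\bar v$. By (20), (21) and convexity of $u\mapsto\psi(e^u)$,

$$0\le\Lambda_h<M\big[\psi(b\bar v)-\psi(\bar v)\big]\le M\big[\psi(\beta\lambda_h)-\psi(\bar\lambda)\big]_+. \tag{22}$$

Thus activity requires $\beta\lambda_h>\bar\lambda$. It suffices to prove $\beta\le1+o(1)$.

Suppose $\beta>1$. For every $h>H^*$, active or not, $\Lambda_h$ is at most the last expression in (22). Hence

$$\frac{g_h-\Lambda_h}M\ge\log\beta+\lambda_h+\psi_0(\min(\beta\lambda_h,\lambda_+))-\psi_0(\lambda_h).$$

For $h\le H^*$, (21) gives $(g_h-\Lambda_h)/M\ge\beta\lambda_h-\psi(\beta\lambda_h)\ge\log\beta$. There are $L$ components, so the terms $\log\beta$ cancel in (16).

For comparison, take $\beta=1$ and activate only the signal components, with $(t_h,s_h,w_h)=(1,g_h,g_h)$. There (16) is at most $M\sum_{h>H^*}\lambda_h+O(M\log M)$. Optimality therefore implies

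$$\Xi(\beta):=\mathbb E\big[\psi_0(\min(\beta\lambda,\lambda_+))-\psi_0(\lambda)\big]\le o(1), \tag{23}$$

where $\lambda$ follows the Marchenko–Pastur law. The passage to the limit is uniform in $\beta\ge1$, because the summands are equicontinuous for $\beta\le2\lambda_+/\lambda_-$ and independent of $\beta$ beyond that point.

Put $u=\lambda_+/\beta$. For $\lambda_-<u<\lambda_+$,

$$\beta\,\Xi'(\beta)=\Pr(\lambda<u)\,\big(\lambda_+\,\mathbb E[\lambda/u\mid\lambda<u]-1\big).$$

The conditional density of $y=\lambda/u$, divided by the density of $\lambda/\lambda_+$, is proportional to

$$\sqrt{\frac{\lambda_+/u-y}{1-y}\cdot\frac{(y-\lambda_-/u)_+}{y-\lambda_-/\lambda_+}}.$$

This ratio is nondecreasing and nonconstant in $y$. So the conditional mean exceeds $\mathbb E[\lambda/\lambda_+]=1/\lambda_+$.

Hence $\Xi$ increases strictly from $\Xi(1)=0$ until $\beta=\lambda_+/\lambda_-$, and is constant afterwards. Now (23) forces $\beta\le1+o(1)$, which proves (a).

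**Part (b).** By Lemma 4 and continuity, there are constants $\tau,s,\kappa,C_0>0$ and $\lambda_0<\lambda_+$ such that

$$v(\tau,\lambda_0)\frac s{1+s}e^{-1/C_0}\ge S_\alpha(\tau)+\log(1+s)+2\kappa.$$

Let $c_1>0$ be small, assume $N\log N\le c_1M$, and put $m=\lceil c_1M/(N\log N)\rceil$. For small $c_1$ we have $\lambda_{H^*+m}\ge\lambda_0$ with probability tending to one.

Keep $\beta$ and the signal triples of the minimizer. Give the next $m$ components the values $(\tau_h,s_h,w_h)=(\tau,s,C_0K)$, and set the remaining triples to zero. For these new components $(w_h/(1+w_h))^K\ge e^{-1/C_0}$. By (19), the terms of $\Phi$ that involve an index above $H^*$ now sum to at most

$$-\kappa\beta Mm+Km^2\log(1+C_0K)+2KmH^*\log\big(1+\sqrt{C_0Kg_1}\big).$$

We have $mN\log N\le2c_1M$, and $K\log M\le3c_1M$ for large $M$. So the last two terms are $O(c_1\beta Mm)$. For small $c_1$ the total is at most $-\kappa\beta Mm/2$.

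At the minimizer the same terms sum to at least $-\sum_{h>H^*}\theta_h$. Therefore

$$\sum_{h>H^*}\theta_h\ge\kappa\beta Mm/2.$$

Since $g_h\le2\lambda_+\beta M$ for $h>H^*$, we obtain $\sum_{h>H^*}\theta_h/g_h\ge\kappa m/(4\lambda_+)$. Together with (19), this proves (b) for a sufficiently small $c\le c_1$.

**Part (c).** For active $h$, (4) and (9) give

$$g_h-\theta_h\ge\theta_h\big((1+1/w_h)^K-1\big)\ge Kd_h\ge\tfrac79Kn.$$

If $\beta>1$, then (17) implies $LM\ge\frac79Kn^2+\sum_{h>n}g_h$. As $K\to\infty$, this gives $n=o(M)$. The last sum is then at least $(1-o(1))\beta LM$, so $\beta\le1+o(1)$. Thus every $h>H^*$ has

$$g_h\le(1+o(1))(\sqrt L+\sqrt M)^2\le(2+o(1))(L+M).$$

On the other hand, an active component has $(1+w_h)d_h=\theta_h\ge2Kd_h$ by (9). So $1+w_h\ge2K$, and

$$g_h\ge\theta_h\ge K\log(1+w_h)\ge K\log(2K)\ge3(L+M).$$

Hence no $h>H^*$ is active. $\square$

## 5 Conclusion

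VB learning with learned priors can be solved globally for LRSC at any depth, although separability is lost beyond two factors. Global optimality excludes weak components, and the interaction among the remaining ones is mild enough to give a contraction. The same solver applies to deep matrix factorization and to deep linear regression on whitened inputs, with learned priors.

The global solution also shows when automatic rank selection works. At fixed depth it succeeds below the aspect ratio $\alpha_c$ and fails above it, whether the noise variance is known or learned. Better optimization cannot repair this failure, but a depth of order $M/\log M$, chosen from the matrix size alone, does.

Theorem 3 concerns the exact VB solution and its coefficient matrix. We have not analyzed the approximate solver of [11] or the subsequent spectral clustering step, and we have determined the critical depth only up to a constant factor. Outlier terms and missing entries are not covered by the reduction.
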